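# The optimal complexity of weighted randomized progressive iterative approximation for B-spline curve and surface fittings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized progressive iterative approximation (RPIA) of Wu and Liu adjusts one randomly drawn block of control points per step. They suggested accelerating it with a scalar weight in each step. We determine how much such weights can achieve. We assume that the degree and the block size are fixed, that the blocks are intervals drawn with comparable probabilities, and that every open knot span contains more data parameters than the degree. The weights are arbitrary real numbers that may depend on the collocation matrices and on the blocks drawn so far, and arithmetic is exact.

For a curve with $n+1$ control points, let $T\asymp n^2$ be the mean time in which a residual can spread from the first control point to the last. No weights produce the least-squares curve for all inputs in fewer than $T$ steps on average, and we construct weights that do so in $(1+o(1))T$ steps. For every such problem and every relative accuracy $\varepsilon\le1/2$, the optimal expected number of steps has order $n(R_A+\log n)$ for curves and $n^2(R_A+R_B+\log n)$ for surfaces. Here $R_A$ and $R_B$ are the correlation lengths, at level $\varepsilon$, of the univariate fitting problems.

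## 1 Introduction

Progressive iterative approximation fits a curve or a surface by repeatedly moving its control points along weighted differences between the data and the current fit [2]. Its least-squares form LSPIA [3] and the variant with memory [4] move all control points at once. Wu and Liu [1] introduced RPIA, which moves only one random block, and proved that the means of its iterates converge to the least-squares fit. They closed by proposing a weight $\omega_k$ in the $k$th step and left its choice open.

RPIA is a randomized block coordinate descent method. Linear convergence of such methods goes back to Leventhal and Lewis [5], and constant weights were analyzed by Richtárik and Takáč [6]. Recent work treats regularized RPIA [7] and optimized sampling distributions [8]. The rates in this literature depend on conditioning. With $\kappa=\sigma_{\max}/\sigma_{\min}$, RPIA on a surface with collocation matrices $A$ and $B^T$ has the time scale $n^2\kappa(A)^2\kappa(B)^2$. Accelerated coordinate descent [9] reduces this to $n^2\kappa(A)\kappa(B)$.

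Variable weights are better understood for deterministic iterations. Richardson's method is accelerated by Chebyshev weights [10], and it terminates if the weights run through the reciprocal eigenvalues. For LSPIA, the latter takes in general order $n^2$ control point moves for a curve and $n^4$ for a surface. Peng and Yin [11] found optimal weights for two alternating orthonormal blocks. Termination by time-varying local weights is also studied in consensus problems [12]. To our knowledge, the optimal complexity under random block selection has not been determined, even up to constants.

Under assumptions (A1) and (A2) below, this work makes two contributions.

1. **Exact curve fitting, with the sharp constant.** The optimal expected number of steps lies between $T$ and $T+O(n^{3/2}\sqrt{\log n})$. The number $T$ depends only on the degree, the blocks and their probabilities. For regularly sampled cubic splines and the block sizes 5 and 10 used in [1], it is asymptotic to $2n^2/35$ and $11n^2/350$.
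2. **The optimal order for every problem and accuracy.** We prove matching lower and upper bounds for each individual curve or surface problem and each $\varepsilon\in[0,1/2]$. For surfaces, the costs of the two parameter directions add. In particular, $O\big(n^2[(\kappa(A)+\kappa(B))\log(2/\varepsilon)+\log n]\big)$ steps suffice, and exact fitting takes order $n^3$ steps.

Our weights do not depend on the data vector, and the number of nonzero ones is at most proportional to the number of control points. They may be large or negative, and we make no claim about rounding errors.

We borrow several ideas. Tracking the support of a residual is a standard lower bound technique [13]. We also use oscillation theory [14, 15], quasiseparable recurrences [16], substructuring and the Schwarz method [17], and computation by elementary operations on registers [18]. The timing analysis combines the critical path argument for queues in series [19] with the remaining-time martingale used by Aldous [20].

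Section 2 describes weighted RPIA. Section 3 constructs the weights, and Section 4 proves the complexity bounds. Examples follow in Section 5 and conclusions in Section 6.

## 2 The weighted RPIA method

### 2.1 The case of curves

Let $\mu_0,\dots,\mu_n$ be the B-splines of degree $d\ge1$ on a clamped knot vector with simple interior knots. Let $A=[\mu_i(x_j)]$ be their collocation matrix at increasing parameters $x_0,\dots,x_m$, and put $G=A^TA$. The set $[n]=\{0,\dots,n\}$ is partitioned into blocks. Each step independently draws a block $\beta$ with probability $\|A_{:,\beta}\|_F^2/\|A\|_F^2$ and sets

$$
p^{(k+1)}_\beta=p^{(k)}_\beta+\omega_k\frac{A_{:,\beta}^T(q-Ap^{(k)})}{\|A_{:,\beta}\|_F^2},
$$

leaving the other control points fixed. RPIA is the case $\omega_k=1$. We assume the following.

**(A1)** Every open knot span contains at least $d+1$ parameters.

**(A2)** Every block is an interval of at most $\tau$ indices, and its probability lies in $[1/(\nu n),\nu/n]$, where $\nu\ge1$.

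Throughout, $c$, $C$, the symbols $O$ and $\asymp$, and the word "bounded" refer to constants depending only on $d,\tau,\nu$. We take $n$ larger than such a constant. No bound on $\kappa(A)$ is assumed.

### 2.2 The case of surfaces

Let $B^T$ be a second collocation matrix with $n+1$ columns and its own partition, also satisfying (A1) and (A2). Put $H=BB^T$. A step draws blocks $I$ and $J$ independently and sets

$$
P^{(k+1)}_{I,J}=P^{(k)}_{I,J}+\omega_k\frac{A_{:,I}^T(Q-AP^{(k)}B)B_{J,:}^T}{\|A_{:,I}\|_F^2\|B_{J,:}\|_F^2}.
$$

We call $\beta=I\times J$ a block and measure distances between indices in the maximum norm.

To treat both cases together, put $(\mathcal G,N)=(G,n)$ for curves and $(\mathcal G,N)=(G\otimes H,n^2)$ for surfaces. Block probabilities then lie in $[1/(\nu^2N),\nu^2/N]$. In each Cartesian coordinate, let $e$ be the least-squares coefficient vector minus the current one. Then

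$$
e^{(k+1)}=(\mathrm{Id}-t_kL_\beta)e^{(k)},\qquad L_\beta=E_\beta\mathcal G,\qquad t_k=\omega_k/\operatorname{tr}\mathcal G_{\beta\beta},
$$

where $E_\beta$ is the coordinate projection onto $\beta$. We call $\mathrm{Id}-tL_\beta$ a *step* and $\mathcal Ge$ the *residual*.

The coefficient space $V$ carries the inner product $\langle x,y\rangle=x^T\mathcal Gy$. Thus $\|e\|$ is the distance to the least-squares fit, measured at the parameters. Orthogonality refers to this inner product, and $v^*$ denotes $\langle v,\cdot\rangle$. We write $\mathbf 1_i$ for a coordinate vector, $V(S)$ for the vectors supported in $S$, and $\Pi_S$ for the orthogonal projection onto $V(S)$. Each $L_\beta$ is self-adjoint and positive semidefinite, with range $V(\beta)$.

**Lemma 2.1.**

(a) $G$ is positive definite. Moreover, $G_{ij}>0$ for $|i-j|\le d$, and $G_{ij}=0$ otherwise.

(b) $(G^{-1})_{n0}\ne0$.

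(c) For an interval $S$, the matrix $G_{SS}$ has simple eigenvalues. Let $w_1,w_2,\dots$ be its eigenvectors in order of decreasing eigenvalue. Each has nonzero first and last entries. A nonzero combination of $w_a,\dots,w_b$ has between $a-1$ and $b-1$ sign changes, zeros being discarded.

*Proof.* Part (a) follows from (A1). All minors of $A$ are nonnegative, and a minor is positive exactly when its diagonal entries are positive [15]. Choose parameters $\xi_1<\dots<\xi_n$, with $d$ of them in the first open span and one in each later open span. Then $\mu_{i-1}(\xi_i)\mu_i(\xi_i)>0$ for all $i$. By the Cauchy–Binet formula, the minor of $G$ with rows $1,\dots,n$ and columns $0,\dots,n-1$ is positive. This proves (b).

The matrix $G_{SS}$ is totally nonnegative and nonsingular, with positive entries next to the diagonal. It is therefore oscillatory, and (c) is the Gantmacher–Krein theorem [14]. ∎

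By (a), index sets at distance greater than $d$ have orthogonal spaces, and steps on such sets commute.

### 2.3 The cost of a weight rule

A *weight rule* chooses $\omega_k$, and decides when to stop, from the collocation matrices and the blocks drawn so far, including the current one. It has *accuracy* $\varepsilon$ if, almost surely, it stops with $\|e\|\le\varepsilon\|e^{(0)}\|$ for every $e^{(0)}$. Let $K(\varepsilon)$ be the infimum of the expected number of draws over these rules. Draws that receive weight zero are counted.

Two quantities govern $K(\varepsilon)$. Suppose that the residual of a curve vanishes beyond the index $F$ and that $\beta$ is drawn. Whatever the weight, the new residual vanishes beyond

$$
\Phi_\beta(F)=\max\big(\{F\}\cup\{i+d:\ i\in\beta,\ i\le F\}\big).
$$

Iterating these maps gives a Markov chain, which we call the *front*. Let $\varphi(i,j)$ be the expected time for the front started at $i$ to reach or pass $j$. The first quantity is

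$$
T=\varphi(0,n).
$$

The maps $\Phi_\beta$ are nondecreasing, and drawing the block of $i$ takes any front $F\ge i$ to at least $i+d$. Also, a draw moves the front with probability at most $d\nu/n$, and by at most $d$. Hence, for $i<j$,

$$
0\le\varphi(i,j)-\varphi(i+1,j)\le\nu n,\qquad \frac{n(j-i)}{d^2\nu}\le\varphi(i,j)\le\nu n(j-i). \tag{2.1}
$$

In particular, $T\asymp n^2$.

For the second quantity, let $U(S)=V([n]\setminus S)^\perp$ be the space of errors whose residual is supported in $S$. For $1\le r\le n$, put

$$
\gamma(r)=\max\big\{\langle x,y\rangle:\ 0\le j\le n-r,\ x\in U([0,j]),\ y\in U([j+r,n]),\ \|x\|=\|y\|=1\big\},
$$

and put $\gamma(r)=0$ for $r>n$. The *correlation length* is

$$
R_A(\varepsilon)=\min\{r\ge1:\gamma(r)\le\varepsilon\}.
$$

We define $R_B$ from $H$ in the same way. If the data carry white noise, $\gamma(r)$ is the largest canonical correlation between a left and a right group of fitted control points at distance $r$. Lemma 2.1(b) gives $R_A(0)=n+1$.

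## 3 Construction of the weights

Group consecutive univariate blocks into *segments* of between $d+1$ and $2d+1$ blocks. Sets separated by a segment have orthogonal spaces. A *box* is a union of consecutive segments for curves, and a product of two such unions for surfaces.

A *gate* on a subspace $U$ is a linear map of $V$ that sends $U$ into itself and fixes $U^\perp$ pointwise. A gate on a box $S$ means a gate on $V(S)$. An example is $\mathrm{Id}+uv^*$ with $u,v\in V(S)$.

### 3.1 Local maps

A step has only one free parameter. We show that steps nevertheless generate all gates.

**Lemma 3.1.** For a box $S$, the only subspaces of $V(S)$ invariant under all $L_\beta$ with $\beta\subset S$ are $0$ and $V(S)$.

*Proof.* On $V(S)$, these operators sum to $\mathcal G_{SS}$. Invariance under them is therefore equivalent to invariance under $\mathcal G_{SS}$ and all $E_\beta$.

For curves, a nonzero invariant subspace $U$ is spanned by some of the eigenvectors in Lemma 2.1(c). Let $w_{k+1}$ be the one of least index. Its restrictions to the first and last blocks of $S$ are nonzero members of $U$, so each has at least $k$ sign changes. These blocks are distinct, and $w_{k+1}$ has exactly $k$ sign changes. Thus $2k\le k$, and $w_1\in U$. The orthogonal complement of $U$ in $V(S)$ is invariant and does not contain $w_1$, so it is zero.

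For surfaces, write $\mathcal G_{SS}=G'\otimes H'$. Let $\mathcal A$ be the algebra generated by this matrix and the $E_I\otimes E_J$, and put

$$
\mathcal B=\{Y:Y\otimes\mathrm{Id}\in\mathcal A\}.
$$

This algebra contains the identity and every $E_I$. It is closed under transposition and under conjugation by $G'$. That conjugation is diagonalizable with positive eigenvalues. Hence the commutant of $\mathcal B$ is spanned by nonzero matrices $X$ with $G'X=\theta XG'$ and $\theta>0$.

The kernel of such an $X$ is invariant under $G'$ and all $E_I$, so it is zero by the curve case. Taking determinants gives $\theta=1$. Thus $X$ is diagonal in the eigenbasis of $G'$. Its eigenspaces are also invariant, so $X$ is scalar. By the double commutant theorem, $\mathcal B$ is the full matrix algebra. The same holds in the second factor, so $\mathcal A$ is the full matrix algebra. ∎

**Lemma 3.2.** Every gate on a box $S$ is a product of steps on blocks in $S$. The number of factors is bounded in terms of $|S|$ alone.

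*Proof.* Call a map *available* if it is such a product.

Let $P$ be the spectral projection of some $L_\beta$, $\beta\subset S$, for a nonzero eigenvalue. We claim that $Z(\sigma)=\mathrm{Id}+(\sigma-1)P$ is available for every real $\sigma$. Let $0,\lambda_1,\dots,\lambda_s$ be the distinct eigenvalues of $L_\beta$. Choose a polynomial $f$ of degree at most $s$ with $f(0)=1$ and $f(L_\beta)=Z(\sigma)$. For large $M$, the polynomial

$$
f(x)+Mx\prod_{j=1}^s(x-\lambda_j)
$$

has $s+1$ real roots and the same values at the eigenvalues. It therefore equals $\prod_l(1-t_lx)$ with real $t_l$, which proves the claim.

The largest eigenvalue of $\mathcal G_{\beta\beta}$ is simple, for surfaces as well as curves. Hence all gates on its eigenline are available. Suppose now that all gates on $U$ are available, where $0\ne U\ne V(S)$. By Lemma 3.1, there are a projection $P$ as above and a unit vector $a\in U$ with $Pa\notin U$. We show that all gates on $U'=U+\mathbb RPa$ are available.

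Let $(a,b)$ be an orthonormal basis of $W=\operatorname{span}(a,Pa)$. Then $Pa/\|Pa\|=\xi a+\eta b$ with $\xi\eta\ne0$, and $P$ acts on $W$ as the projection onto this vector. Put $D(\sigma)=\mathrm{Id}+(\sigma-1)aa^*$ and

$$
X=Z(3)\,D\!\left(-\frac{1+2\eta^2}{2+2\xi^2}\right)Z(2).
$$

Both $X$ and $X^{-1}$ are available and preserve $W$ and $W^\perp$. In the basis $(a,b)$, multiplication gives

$$
X_{21}=0,\qquad X_{12}=\frac{5\xi\eta}{2+2\xi^2}\ne0.
$$

Since $D(\sigma)$ fixes $W^\perp$, we obtain for $\sigma\ne0$

$$
D(\sigma)XD(\sigma)^{-1}X^{-1}=\mathrm{Id}+(\sigma-1)\frac{X_{12}}{X_{22}}\,ab^*.
$$

Two such factors give $\mathrm{Id}+t\,ab^*$ for every $t$. Reversing the order of the steps gives its adjoint.

Multiplying by gates on $U$ now gives $\mathrm{Id}+av^*$ and $\mathrm{Id}+va^*$ for all $v\in U'\cap a^\perp$. Their commutators give the remaining elementary transvections in an orthonormal basis of $U'$ that starts with $a$. By Gaussian elimination, every matrix is a product of transvections and maps $D(\sigma)$, $\sigma\in\mathbb R$, whose number depends only on the dimension. Fewer than $|S|$ such enlargements reach $V(S)$. ∎

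### 3.2 Exact fitting on a box

If $G'$ is a consecutive principal submatrix of $G$, split into two consecutive parts, then

$$
(G'^{-1})_{21}=-(G'_{22})^{-1}G'_{21}(G'^{-1})_{11}
$$

has rank at most $d$. The following standard recurrence [16] therefore applies to block submatrices of $G'^{-1}$.

**Lemma 3.3.** Let $M=(M_{jl})$ be a block matrix. Suppose that, for each $j$, the submatrix with block rows $>j$ and block columns $\le j$ has rank at most $d$. Then there are matrices $F_j,f_j,g_j$, with $F_j$ lower triangular, such that

$$
s_{-1}=0,\qquad s_j=F_js_{j-1}+f_jx_j\in\mathbb R^d,\qquad \sum_{l<j}M_{jl}x_l=g_js_{j-1}. \tag{3.1}
$$

*Proof.* Let $s_j$ consist of $d$ linear forms in $x_0,\dots,x_j$ that span the row space of the stated submatrix. On setting $x_j=0$, they become combinations of the forms in $s_{j-1}$. This gives (3.1). Successive invertible changes of basis in $s_1,s_2,\dots$ make each $F_j$ lower triangular. ∎

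The part of $M$ above the diagonal is handled by the mirror recurrence.

A *round* is a family of gates on bounded boxes at mutual distances greater than $d$.

**Proposition 3.4.** For every box $S$, the map $\mathrm{Id}-\Pi_S$ is a product of $O(|S|)$ gates on bounded boxes in $S$, arranged in $O(\operatorname{diam}S)$ rounds.

*Proof.* All these gates fix $V(S)^\perp$, so we work in $V(S)$ and must produce the zero map. We use part of the error itself as memory.

*Cells.* Fix a large constant $\ell$. On each side of $S$ with more than $2\ell$ segments, choose single segments as separators so that the remaining runs have between $\ell$ and $2\ell$ segments. A shorter side forms one run. If there is no separator, $S$ is bounded and one gate suffices.

A univariate *cell* is a run together with the following separator, if there is one. Its *interior* is the run. For surfaces, take products. The indices outside all interiors form the *skeleton*. For large $\ell$, each interior has at least $d+3$ more indices than the skeleton part of its cell.

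*Registers.* The spaces of different interiors are orthogonal. Choose an orthonormal basis of each. Call a basis vector $u$ a *register*, with content $\langle u,e\rangle$. Let $\Pi$ be the projection onto the span of all registers, and put

$$
h=(\mathrm{Id}-\Pi)e,\qquad v_\alpha=(\mathrm{Id}-\Pi)\mathbf 1_\alpha,\qquad r_\alpha=\langle v_\alpha,e\rangle\quad(\alpha\in S).
$$

Then $h=\mathcal G_{SS}^{-1}r$, and $h$ agrees with $e$ on the skeleton. The vector $v_\alpha$ is supported within bounded distance of $\alpha$.

Consider overwriting a register $u$ by a linear combination of register contents and values $r_\alpha$ from the same or neighboring cells. This map has the form $\mathrm{Id}+uv^*$ and is a gate on a bounded box. It changes neither $h$ nor any other register.

*Computation.* We compute each skeleton entry $h_\alpha$ into its own register $u_\alpha$, in the cell of $\alpha$. First clear these registers. Split the sum

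$$
h_\alpha=\sum_{\alpha'}(\mathcal G_{SS}^{-1})_{\alpha\alpha'}r_{\alpha'}
$$

according to the positions of $\alpha$ and $\alpha'$ within their cells. There are boundedly many pairs of positions, and we treat them in turn.

For one pair, we must apply a matrix $M$, or $M\otimes M'$ for surfaces, to an array with one number per cell. Each factor is a submatrix of a univariate inverse Gram matrix, with zero rows or columns where a position does not occur. By Lemma 3.3, a factor is applied by one forward and one backward pass along a line of cells. For surfaces, we do this along all lines of one direction and then along all lines of the other. This needs at most $d+3$ working registers per cell. The results are added to the $u_\alpha$.

Operations on different parallel lines use different registers. Grouping the lines by their number modulo a constant, we advance all of them by one cell in boundedly many rounds. The computation thus has the stated numbers of gates and rounds.

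*Correction.* For every skeleton index $\alpha$, apply $\mathrm{Id}-v_\alpha u_\alpha^*$. This changes no register. On the skeleton it changes only $e_\alpha$, which becomes zero. Afterwards $e$ lies in the span of the registers, and clearing them gives $e=0$. These last operations need boundedly many rounds. ∎

We call $\mathrm{Id}-\Pi_S$ the *exact solve* on $S$. By Lemma 3.2, it is a product of $O(|S|)$ steps.

### 3.3 Execution in random order

We use two kinds of *task*, each confined to a box called its region.

A *product task* executes a fixed product of steps. It waits for each required block in turn.

A *crossing task*, used only for curves, carries a number $x$ across a box $S=[a,z]$ with $z>a+d$. It starts from $\Pi_Se=x\mathbf 1_a$ and runs the front from $F=a+d$ until $F\ge z$. Whenever the drawn block $\beta$ advances the front, it applies $\mathrm{Id}+tL_\beta$ with $t>0$. Such a block meets $(F-d,F]$, so it lies in $S$.

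During a crossing, $\Pi_Se=xv$, where $v$ is nonnegative and depends only on the draws. No cancellation is possible. By Lemma 2.1(a) and induction, an index $i\in S$ has $(Gv)_i>0$ exactly when $i\le F$. We take $t=1$ except in the last step. There $(Gv)_z$ first becomes positive, and we choose $t$ to make it one. Thus a crossing ends with

$$
\langle\mathbf 1_z,e\rangle=x. \tag{3.2}
$$

It uses at most $|S|$ nonzero weights, and its mean duration is $\varphi(a+d,z)$.

A crossing from right to left has the same mean duration. Indeed, the rightward crossing ends within $k$ draws exactly when there are indices $i_1,\dots,i_l$, in blocks drawn at increasing times up to $k$, with

$$
i_1\le a+d,\qquad i_{s+1}\le i_s+d,\qquad z\le i_l+d.
$$

Reversing the $k$ draws turns this into the condition for the leftward crossing.

Two tasks *conflict* if their regions are at distance at most $d$.

> **Algorithm 1.** Weighted RPIA for a list of tasks.
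>
> 1. Start every waiting task for which all earlier conflicting tasks have finished.
> 2. Draw a block with the RPIA probabilities.
> 3. If a running task requires a step on this block, use the weight of that step. Otherwise use weight zero.
> 4. Stop if all tasks have finished. Otherwise return to 1.

Steps of nonconflicting tasks commute, so the result is that of executing the tasks in list order. A *chain* is a sublist in which consecutive tasks conflict.

**Lemma 3.5.** Suppose that there are at most $M$ chains, and that the mean durations along each chain sum to at most $W$. Put $\Delta=d\nu^2N$. The expected number of draws in Algorithm 1 is at most

$$
\big(\sqrt W+\sqrt{\Delta\log M}\big)^2.
$$

*Proof.* For a chain $\sigma$, let $X_\sigma$ be the time needed to run its tasks one after another on the given draws. Every task in Algorithm 1 starts at time zero or when an earlier conflicting task ends. Tracing back from the last task to finish shows that the total time equals $X_\sigma$ for some $\sigma$.

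Fix $\sigma$, and let $h_k$ be its conditional expected remaining time after $k$ draws. Until the chain ends, $h_k-h_{k+1}$ has conditional mean one. It lies in $[0,\Delta]$ by (A2) and (2.1). For $\theta>0$, put $s=(1-e^{-\theta})/\Delta$. Convexity gives

$$
\mathbb E\big[e^{-\theta(h_k-h_{k+1})/\Delta}\mid\text{first $k$ draws}\big]\le1-s\le e^{-s}.
$$

Hence $\exp(s\min(k,X_\sigma)+\theta h_k/\Delta)$ is a supermartingale, and $\mathbb Ee^{sX_\sigma}\le e^{\theta W/\Delta}$. Sum over $\sigma$ and apply Jensen's inequality. Since $1-e^{-\theta}\ge\theta/(1+\theta)$, we get

$$
\mathbb E\max_\sigma X_\sigma\le(1+\theta)\left(W+\frac{\Delta\log M}{\theta}\right).
$$

Optimizing $\theta$ proves the lemma. ∎

**Corollary 3.6.** Any $D$ rounds can be executed in $O(N(D+\log n))$ expected draws.

*Proof.* By Lemma 3.2, each gate is a product task of mean duration $O(N)$. A chain has at most one gate per round, so $W=O(ND)$. A gate conflicts with boundedly many gates of any round, so $M\le NC^D$. ∎

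## 4 Complexity analyses of weighted RPIA

### 4.1 The case of curves

**Theorem 4.1.** Under (A1) and (A2), curve fitting satisfies

$$
T\le K(0)\le T+Cn^{3/2}\sqrt{\log n}.
$$

The upper bound is attained with $O(n)$ nonzero weights. The lower bound holds for one fixed initial error, even if the weights may depend on the solution and on all future draws.

*Proof.* Take $e^{(0)}=G^{-1}\mathbf 1_0$. Its residual is supported at $0$, and $e^{(0)}_n\ne0$ by Lemma 2.1(b). The last control point cannot move before the front reaches $n$. This proves the lower bound.

For the upper bound, we use crossings to carry the recurrence (3.1) at the speed of the front.

*Step 1: layout.* Divide $[n]$ into *stations* $0,\dots,J$ and *channels* $S_1,\dots,S_J$. The channel $S_j=[a_j,z_j]$ lies between stations $j-1$ and $j$ and has order $\sqrt n$ segments. Thus $J\asymp\sqrt n$.

Station $j$ has six segments: a buffer, a separator $\Gamma_j$, a buffer, two memory segments, and a buffer. The spaces of all separators, memories and channels are mutually orthogonal. Each memory contains $2d$ orthonormal registers. Put $\Gamma=\bigcup_j\Gamma_j$.

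First apply exact solves to the components of $[n]\setminus\Gamma$. Then $e$ is orthogonal to every memory and channel, and its residual $r$ is supported in $\Gamma$. Hence $e_\Gamma=Mr_\Gamma$ with $M=(G^{-1})_{\Gamma\Gamma}$. Lemma 3.3, with $x_j=r_{\Gamma_j}$, gives

$$
e_{\Gamma_j}=g_js_{j-1}+M_{jj}r_{\Gamma_j}+g'_js'_{j+1}, \tag{4.1}
$$

where $s'_j$ is the state of the mirror recurrence.

Steps 2 and 3 store $s_{j-1}$ and $s'_{j+1}$ at station $j$. Their tasks change $e$ only by vectors supported in memories and channels, so $e_\Gamma$ and $r_\Gamma$ are preserved. By (4.1), one gate per station then sets $e_\Gamma=0$. Repeating the initial exact solves gives $e=0$. These opening and closing operations take $O(n^{3/2})$ expected draws by Lemma 3.5.

*Step 2: a relay.* A *relay* carries the forward state across a sequence of consecutive channels. For $l=1,\dots,d$, it lists two groups of tasks.

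The first group runs from left to right, alternating station gates and crossings. The gate at station $j$ reads the incoming number $(s_{j-1})_l$ by (3.2), stores it, and adds $(s_j)_l\mathbf 1_{a_{j+1}}$ to $e$. This is possible because $F_j$ is lower triangular, so $(s_j)_l$ involves only $r_{\Gamma_j}$ and the components already received. The first station of the relay only sends, and the last only receives. The region of a station gate is the station together with the adjacent end segment of each neighboring channel.

The second group consists of an exact solve on each of these channels, each treated as one product task. It restores $\Pi_{S_j}e=0$ for the next component.

Number the stations and channels consecutively and call them *places*. Conflicting tasks have equal or adjacent places. Within a first group, a chain advances one place at a time. From a second group it contains at most one task. A chain is therefore determined by its first and last task in each of the $2d$ groups, so there are $n^{O(1)}$ chains.

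A chain fails to advance at most $2d-1$ times, and each time it retreats by at most one place. Hence at most $4d$ of its tasks revisit a place. Put $w_j=\varphi(a_j+d,z_j)$. A crossing or channel solve has mean duration $O(n^{3/2})$, and each of the $O(\sqrt n)$ station gates has mean duration $O(n)$. Every chain thus has mean duration at most

$$
\sum_{j\text{ in the relay}}w_j+O(n^{3/2}). \tag{4.2}
$$

The same bound holds for a leftward relay of the mirror state.

*Step 3: both directions at once.* Consider the front started at $0$. When it first reaches or passes $a_j$, it is at most $a_j+d$. By monotonicity and the strong Markov property, it then needs at least $w_j$ expected draws to reach $z_j$. These time intervals are disjoint, so $\sum_jw_j\le T$. Choose a channel $S_b$ with

$$
\sum_{j<b}w_j\le T/2,\qquad \sum_{j>b}w_j\le T/2.
$$

We run three stages in succession.

1. Relay the forward state from station $0$ to station $b-1$, and at the same time the mirror state from station $J$ to station $b$.
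2. Relay the two states across $S_b$, one after the other.
3. Relay the forward state from station $b$ to station $J$, and at the same time the mirror state from station $b-1$ to station $0$.

Simultaneous relays do not conflict. By (4.2) and Lemma 3.5, the first and third stages each take at most $T/2+O(n^{3/2}\sqrt{\log n})$ expected draws. The second takes $O(n^{3/2})$. Each channel is crossed and solved a bounded number of times, so $O(n)$ weights are nonzero. ∎

**Theorem 4.2.** Under (A1) and (A2), curve fitting satisfies

$$
K(\varepsilon)\asymp n\big(R_A(\varepsilon)+\log n\big)\qquad(0\le\varepsilon\le1/2).
$$

The upper bound is attained with $O(n)$ nonzero weights.

*Proof.* *Lower bound.* Suppose that a block $\beta$ has not been drawn. A nonzero initial error whose residual is supported in $\beta$ is orthogonal to all corrections made so far, so the error norm has not decreased. A rule must therefore wait for every block. With $l$ blocks missing, a new one appears with probability at most $l\nu^2/N$. For curves and surfaces alike, this gives

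$$
K(\varepsilon)\ge cN\log n. \tag{4.3}
$$

Suppose next that $r=R_A(\varepsilon)-1\ge1$. There are unit vectors

$$
x\in U([0,j]),\qquad y\in U([j+r,n]),\qquad \langle x,y\rangle>\varepsilon. \tag{4.4}
$$

Start from $e^{(0)}=x$. Until a control point of index at least $j+r$ moves, all corrections are orthogonal to $y$, and so $\|e\|>\varepsilon$. By (2.1),

$$
K(\varepsilon)\ge\varphi(j,j+r)\ge cnr. \tag{4.5}
$$

*Upper bound.* We first show that

$$
\gamma(r+r'+d)\le\gamma(r)\gamma(r').
$$

Take $x\in U([0,j])$ and $y\in U([j+r+r'+d,n])$. Let $P$ and $P'$ be the orthogonal projections onto $U([0,j+r+d])$ and $U([j+r,n])$. Their kernels are orthogonal, so they commute. Therefore

$$
\langle x,y\rangle=\langle Px,P'y\rangle=\langle P'x,Py\rangle\le\gamma(r)\gamma(r')\|x\|\|y\|.
$$

With $\rho=R_A(\varepsilon)+d$, it follows that $\gamma(k\rho)\le\varepsilon^k$ for $k\ge1$.

Choose segments $\Gamma_1,\Gamma_2,\dots$, possibly none, so that consecutive ones are at least $4\rho$ apart and all remaining intervals have length $O(\rho)$. Put $\eta=\varepsilon^4$. For $a\ne b$, the cosine of the angle between $U(\Gamma_a)$ and $U(\Gamma_b)$ is at most $\eta^{|a-b|}$.

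Let $Q_0$ and $Q_1$ project orthogonally onto the sums of these spaces over even and odd indices. Take $x=\sum_{a\text{ even}}x_a$ and $y=\sum_{b\text{ odd}}y_b$ in these sums. Then

$$
\|x\|^2\ge\Big(1-\frac{2\eta^2}{1-\eta^2}\Big)\sum_a\|x_a\|^2,\qquad
|\langle x,y\rangle|\le\frac{2\eta}{1-\eta^2}\Big(\sum_a\|x_a\|^2\sum_b\|y_b\|^2\Big)^{1/2}.
$$

The first inequality also holds for $y$. Hence

$$
\|Q_1Q_0\|\le\frac{2\eta}{1-3\eta^2}\le\frac\varepsilon3. \tag{4.6}
$$

The map $Q_0$ is the product of the exact solves on the intervals left after removing the even segments $\Gamma_a$, and likewise for $Q_1$. These solves can share their rounds. By Proposition 3.4, $Q_1Q_0$ takes $O(n)$ gates in $O(\rho)$ rounds. Corollary 3.6 completes the proof. ∎

### 4.2 The case of surfaces

**Theorem 4.3.** If both directions satisfy (A1) and (A2), surface fitting satisfies

$$
K(\varepsilon)\asymp n^2\big(R_A(\varepsilon)+R_B(\varepsilon)+\log n\big)\qquad(0\le\varepsilon\le1/2).
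$$

The upper bound is attained with $O(n^2)$ nonzero weights. In particular, $K(0)\asymp n^3$.

*Proof.* *Lower bound.* By (4.3) and symmetry, it suffices to prove $K(\varepsilon)\ge cn^2r$ when $r=R_A(\varepsilon)-1\ge C\log n$. Take $x,y$ from (4.4) and a unit vector $v$ in the second direction, and start from $x\otimes v$. The residual is supported in the rows up to $j$. Pairing with $y\otimes v$ shows that $\|e\|>\varepsilon$ until a control point in a row of index at least $j+r$ moves.

A control point with zero initial residual can move only after one within distance $d$ has moved. Success therefore requires a sequence of $l=\lceil r/d\rceil$ indices, consecutive ones at distance at most $d$, whose blocks are drawn at increasing times. The probability that one exists within $k$ draws is at most

$$
(n+1)^2(2d+1)^{2l}\binom kl\Big(\frac{\nu^2}{n^2}\Big)^l
\le(n+1)^2\Big(\frac{Ck}{ln^2}\Big)^l.
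$$

For $k=\lfloor cln^2\rfloor$ with $c$ small, this is at most $(n+1)^22^{-l}\le1/2$. The lower bound follows.

*Upper bound.* Construct $Q_0,Q_1$ in the first direction and $Q'_0,Q'_1$ in the second, as in Theorem 4.2. For $a,b\in\{0,1\}$, put

$$
Y_{ab}=\mathrm{Id}-(\mathrm{Id}-Q_a)\otimes(\mathrm{Id}-Q'_b).
$$

This is a product of exact solves on separated boxes with sides $O(R_A(\varepsilon))$ and $O(R_B(\varepsilon))$. It takes $O(n^2)$ gates in $O(R_A(\varepsilon)+R_B(\varepsilon))$ rounds. Moreover,

$$
Y_{1b}Y_{0b}=\mathrm{Id}\otimes Q'_b+Q_1Q_0\otimes(\mathrm{Id}-Q'_b).
$$

By (4.6), this contraction is within $\varepsilon/3$ of $\mathrm{Id}\otimes Q'_b$. Consequently

$$
\|Y_{11}Y_{01}Y_{10}Y_{00}\|\le2\varepsilon/3+\|Q'_1Q'_0\|\le\varepsilon.
$$

Corollary 3.6 completes the proof. ∎

For ill-conditioned problems, these costs cannot be reached by weights that stay strictly inside the descent range.

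**Proposition 4.4.** Assume (A1) and (A2). Suppose that a rule of accuracy $\varepsilon<1$ always has $0\le t_k\|L_\beta\|\le2-\delta$, where $\delta>0$. Its expected number of draws is at least $c\delta(1-\varepsilon)^2n\kappa(A)^2$ for curves, and at least $c\delta(1-\varepsilon)^2n^2\kappa(A)^2\kappa(B)^2$ for surfaces. This includes RPIA, with $\delta=1$.

*Proof.* Start from a unit eigenvector $x$ of $\mathcal G$ with the least eigenvalue $\lambda$, and write $M_k=t_kL_{\beta_k}$. Step $k$ lowers the squared error by at least $\delta\langle e^{(k)},M_ke^{(k)}\rangle$. The Cauchy–Schwarz inequality gives

$$
(1-\varepsilon)^2\le\Big(\sum_k\langle x,M_ke^{(k)}\rangle\Big)^2\le\frac1\delta\sum_k\langle x,M_kx\rangle.
$$

Now $t_k\le2\tau^2/\operatorname{tr}\mathcal G_{\beta_k\beta_k}$ and $\sum_\beta\langle x,L_\beta x\rangle=\lambda$. Each term on the right is thus bounded by a function of the drawn block with mean $2\tau^2\lambda/\operatorname{tr}\mathcal G$. By Wald's identity, the expected number of draws is at least $\delta(1-\varepsilon)^2\operatorname{tr}\mathcal G/(2\tau^2\lambda)$. Finally, bandedness and (A2) give $\operatorname{tr}\mathcal G\ge cN\lambda_{\max}(\mathcal G)$. ∎

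## 5 Examples

**Example 5.1 (regular sampling).** Take equally spaced knots, the same fixed pattern of parameters in every span, and blocks of size $\tau$. All but boundedly many blocks have the same probability $(1+o(1))\tau/n$. Then

$$
K(0)\sim T\sim\frac{n^2}{\tau v},
$$

where $v$ is the speed of the front when every block is drawn at unit rate. For $\tau=1$, the front jumps by each of $1,\dots,d$ at unit rate, so $v=d(d+1)/2$.

Now let $d=3$ and $\tau\ge3$. The position of the front in its block is a Markov chain on $\{1,\dots,\tau\}$. A draw of its own block advances it by 3, and a draw of the preceding block takes positions 1 and 2 to position 3. The balance equations give the following values.

| $\tau$ | stationary distribution | $v$ | asymptotic value of $K(0)$ |
|---|---|---|---|
| 5 | $(2,1,4,2,1)/10$ | $7/2$ | $2n^2/35$ |
| 10 | $(1,2,4,1,2,4,1,2,4,1)/22$ | $35/11$ | $11n^2/350$ |

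**Example 5.2 (a small reduction can cost as much as the exact fit).** Fix $n$ and $\varepsilon<1$. Take equally spaced knots and place $d+1$ parameters in a small cluster in each span, including its midpoint. Then (A1) and (A2) hold, with $\nu$ depending only on $d$ and $\tau$.

Let $A_0$ consist of the midpoint rows. Its $j$th row is positive exactly in columns $j,\dots,j+d$. Hence its kernel is parametrized by the first $d$ coordinates, and also by the last $d$. There is therefore a vector $b$, supported in the last $d$ indices, with $\mathbf 1_0-b=A_0^Tz$ for some $z$.

Put $x=G^{-1}\mathbf 1_0$ and $y=G^{-1}b$. Since $G\succeq A_0^TA_0$, we have $\|x-y\|^2\le z^Tz$. For $v\in\ker A_0$ with $v_0=1$, we have $\|x\|\ge1/\|v\|$, which tends to infinity as the clusters shrink. The angle between $x$ and $y$ thus tends to zero. For small clusters, the argument for (4.5) gives

$$
K(\varepsilon)\ge\varphi(0,n-d+1)\ge T-\nu n.
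$$

So the leading term of Theorem 4.1 cannot be lowered in general by asking for any fixed accuracy $\varepsilon<1$.

**Example 5.3 (bounds in terms of conditioning).** We use the polynomial argument of Demko, Moss and Smith [21]. Let $x,y$ be unit vectors as in the definition of $\gamma(r)$. If $f$ has degree $k$ and $f(0)=1$, then $x-f(G)x$ is supported in $[0,j+(k-1)d]$. Hence $\langle x,y\rangle=\langle f(G)x,y\rangle$ whenever $r>(k-1)d$. Taking a scaled Chebyshev polynomial gives

$$
R_A(\varepsilon)\le1+\tfrac d2\,\kappa(A)\log(2/\varepsilon).
$$

For $0<\varepsilon\le1/2$, Theorem 4.3 then bounds the cost of surface fitting by

$$
Cn^2\min\big\{n,\ (\kappa(A)+\kappa(B))\log(2/\varepsilon)+\log n\big\}.
$$

By Proposition 4.4, unweighted RPIA needs at least $cn^2\kappa(A)^2\kappa(B)^2$ expected draws.

## 6 Concluding remarks

Under (A1) and (A2), the only obstacle to accelerating RPIA with unrestricted weights is the time that the random draws need to visit all blocks and to connect correlated control points. This gives the optimal order for every curve or surface problem and every accuracy $\varepsilon\le1/2$. For exact curve fitting it also gives the optimal leading constant.

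Two limitations should be noted.

1. The upper bounds count iterations in exact arithmetic. Preparing the weights involves factoring banded Gram matrices, and we have not bounded the weights or the intermediate errors. The construction also uses the history of the draws. The lower bounds apply to weight sequences fixed in advance as well, but the upper bounds are not claimed for them.
2. For surfaces we have determined only the order of $K(0)$. Its leading constant remains open.
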